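# Treewidth above Vertex Connectivity: A Randomized Fixed-Parameter Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

The treewidth of a graph is at least its vertex connectivity. We study the problem of finding an optimal tree decomposition when the difference $d$ between these numbers is small, although both may be large. We give a randomized algorithm that, with probability at least $2/3$, solves this problem within time $g(d)\,n^{O(1)}$, where the exponent is an absolute constant. The fixed-parameter algorithms of Bodlaender [3] and of Korhonen and Lokshtanov [4] take the treewidth itself as the parameter, whereas ours allows separators of any size. The proof combines an approximation scheme for decompositions that may skip vertices with a Helly-type theorem for such decompositions. The Helly-type theorem is proved by compactness, so we obtain no explicit bound on $g$.

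## 1 Introduction and Preliminaries

Junction tree inference in a graphical model begins by embedding the graph in a chordal graph, and its cost is governed by the largest clique. Algorithms that optimize over such embeddings usually need the separators to be small. Narasimhan and Bilmes [1] observed that a small *gap* can take the place of a small separator. Their main example is the choice of a spanning $(k-d)$-tree in a given $k$-tree. The subgraph is $(k-d)$-connected, so it has few ways of crossing a separator of size $k$, however large $k$ is.

Their method starts from a known chordal graph. We ask whether the same gap suffices to find that graph. That is, given a $(k-d)$-connected graph, can we efficiently decide whether it has treewidth at most $k$? We show in Theorem 20 that a randomized algorithm does this in time $g(d)n^{O(1)}$, for a function $g$ that we do not bound explicitly.

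Treewidth is NP-complete and can be decided in time $O(n^{k+2})$ [2], $2^{O(k^3)}n$ [3] or $2^{O(k^2)}n^4$ [4]. The recent algorithm for branch-width of connectivity functions [5] is likewise parameterized by the width. None of these bounds is polynomial for unbounded $k$, and we know of no published polynomial algorithm even for $d=0$.

Two examples indicate the scope of the question.

- Connectivity cannot be replaced by minimum degree. Attaching a $(k+1)$-clique at each vertex shows that it is NP-complete to decide whether treewidth equals minimum degree.
- The question contains directed pathwidth. Given a digraph on $\{1,\dots,m\}$, take cliques $\{a_i\}$ and $\{b_i\}$, and join $a_i$ to $b_j$ when $i=j$ or $ij$ is an arc. This graph is $m$-connected. Eliminating the $a_i$ first shows that its treewidth is $m$ plus the directed pathwidth, for which Tamaki [6] gave an $n^{O(d)}$ algorithm.

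Several ingredients come from earlier work. Decomposing only around a chosen set $W$ is the Subset Treewidth idea of [4]. Lemmas 2 and 3 are forms of the uncrossing arguments of [4, 6, 8, 9]. The reweighting in Lemma 19 is Clarkson's [10].

Section 3 introduces decompositions that may skip vertices. Section 4 shows how to nearly minimize the weight skipped. Section 5 shows that when skipping is unavoidable, a bounded set of vertices is responsible. Section 6 combines the two.

## 2 Notation and Terminology

Let $G$ be a $\kappa$-connected graph on a set $V$ of $n$ vertices, and let $k=\kappa+d$ with $d\ge0$. We write $N(X)$ for the set of neighbors of $X$ outside $X$, and put $N[X]=X\cup N(X)$ and $f(X)=|N(X)|$. We use the standard inequalities

$$f(X)+f(Y)\ge f(X\cap Y)+f(X\cup Y),\tag{1}$$

$$f(X)+f(Y)\ge f(X\setminus N[Y])+f(Y\setminus N[X]).\tag{2}$$

Fix a *root* $r$ of degree at most $k$, and let $\Omega=V\setminus N[r]$. Except for separators and bags, vertex sets are subsets of $\Omega$ unless stated otherwise. Since $N(X)$ separates $X$ from $r$,

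$$f(X)\ge\kappa\quad\text{for }\emptyset\ne X\subseteq\Omega.\tag{3}$$

A set is *low* if $f(X)\le k+1$. Thus $f$ takes at most $d+2$ values on nonempty low sets.

The *interval* $[Q,P]$ consists of the sets $X$ with $Q\subseteq X\subseteq P$. A member that minimizes $f$ on it is *tight* on it. By (1), the tight sets are closed under union and intersection. We call this family $\mathcal L$ the *lattice* of the interval, and the minimum its *value*. Submodular minimization [11] finds its least and greatest members in polynomial time.

The vertices lying in some but not all members of $\mathcal L$ fall into *blocks*, two vertices sharing a block if they lie in the same members. Let ${\downarrow}\Delta$ be the least member containing the block $\Delta$, and order blocks by inclusion of these sets. A *base* of $\Delta$ is a member $R$ disjoint from $\Delta$ with $R\cup\Delta\in\mathcal L$. The blocks of an antichain have a common base.

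**Lemma 1.** *For $Y\subseteq\Delta$, neither $f(R\cup Y)$ nor $\Delta\cap N(R)$ depends on the base $R$ of $\Delta$.*

*Proof.* Both are determined by $N[\Delta]\setminus N[R]$. This set has $|\Delta|$ elements for every base, and bases are closed under intersection. Hence it is the same for all bases. □

We need two further results.

- **Multiway cut [7].** Given terminals and an integer $s$, one can find at most $s$ non-terminals that separate all the terminals, if such a set exists, in time $2^{s-m}n^{O(1)}$. Here $m$ is the maximum, over the terminals, of the minimum size of a cut separating that terminal from the others.
- **Duality [8].** If $\mathrm{tw}(G)>k$, there is a family of connected subsets of $V$, any two of which intersect or are adjacent, such that no $k+1$ vertices meet them all. We call such a family a *bramble*.

## 3 Separator trees with skipped vertices

**Definition 1.** A *move* with *target* $Y$ is a partition $Y=X\sqcup D\sqcup E$ such that no edge joins $X$ to $D$ and $f(Y)+|E|\le k+1$. The possibly empty sets $X,D$ are its *sides*, and $N(Y)\cup E$ is its *bag*.

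The sets $X$, $D$, $X\cup D$ and $Y$ are low, and $|E|\le d+1$ by (3). Now fix $W\subseteq\Omega$, the set of vertices that we want to decompose.

**Definition 2.** A *plan* for $P$ *skipping* $B$ is a rooted tree labeled by sets, with root $P$, in which each node $Y$ is one of the following:

- a *leaf*, with $Y\cap W\subseteq B$;
- a *jump*, with one child $X\subseteq Y$ such that $Y\setminus X\subseteq B$;
- the target of a move, whose sides are its two children.

The plan is *exact* if $B=\emptyset$, in which case we omit all jumps. A set is *cleared* if it has an exact plan, and *small* if it is contained in a cleared set.

**Definition 3.** A *route* from $Q$ to $P$ skipping $B$ is a sequence $Q=X_0\subseteq\dots\subseteq X_m=P$. Each step is either a jump, with $X_t\setminus X_{t-1}\subseteq B$, or a move with side $X_{t-1}$ and target $X_t$. The other side of such a move is its *load*, and comes with a plan skipping $B$. The route has *rank at most $p$* if every load has at most $p$ vertices in $W\setminus B$.

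We may always take $B\subseteq P\setminus Q$.

**Lemma 2.**

*(a) Suppose $f(H\cap R)\le f(H)$ for all $H\subseteq P$. Then intersecting all sets with $R$ turns a plan for $P$, or a route ending at $P$, into a plan or route. The hypothesis holds if $R$ is tight on $[R,R\cup P]$, and also if $R$ is a component of $G[P]$.*

*(b) Consider a move with sides $X,D$ and target $Y$, and let $A$ be tight on $[A\cap X,A]$. Then $X\cup A$ and $D\setminus N[A]$ are the sides of a move with target $Y\cup A$, and a plan for $D$ restricts to a plan for $D\setminus N[A]$. Consequently, if $A$ is tight on $[A\cap Q,A]$, a route from $Q$ to $P$ gives a route from $Q\cup A$ to $P\cup A$.*

*Neither operation increases the rank or the set skipped.*

*Proof.* The first assertion of (a) follows from the definitions. Its hypothesis follows from (1) for a tight set, and from $N(H\cap R)\subseteq N(H)$ for a component.

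For (b), let $S$ be the old bag. The new bag lies in $(S\setminus A)\cup\big(N(A)\setminus(X\cup S)\big)$. Since $N[X]\subseteq X\cup S$,

$$f(A)\le f(A\cap X)\le|A\cap S|+|N(A)\cap(X\cup S)|.$$

Hence the new bag has at most $|S|$ vertices. For $H\subseteq D$ we have $A\setminus N[H]\in[A\cap X,A]$, so (2) gives $f(H\setminus N[A])\le f(H)$. Now apply (a) with $R=\Omega\setminus N[A]$. □

A *single* is a move with $D=\emptyset$ and $|E|=1$. A *flip* is a move with $E=\emptyset$ and $D$ nonempty and connected. Any move can be split into flips followed by singles: add the components of $D$, then the vertices of $E$. The components have plans by Lemma 2(a).

**Lemma 3.** *If both sides of a move are small, so is its target.*

*Proof.* Let the sides be $X,D$ and the target $Y$. Choose a cleared $A_0\supseteq X$ and a set $A$ tight on $[X,A_0]$. By Lemma 2, $A$ is cleared, and $A$ and $D_1=D\setminus N[A]$ are the sides of a move with target $Y\cup A$.

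In the same way choose a cleared $A'\supseteq D_1$ that is tight on $[D_1,A']$. Lemma 2(b), with the sides exchanged, gives a move with cleared sides $A'$ and $A\setminus N[A']$. Its target contains $Y$. □

A *triple separator* for $a,b\in\Omega$ is a set of at most $k+1$ vertices whose removal leaves $a,b,r$ in three distinct components. High connectivity makes it nearly unique.

**Lemma 4.** *Any two triple separators $S,S'$ for $a,b$ satisfy $|S\setminus S'|\le9(d+1)$.*

*Proof.* For each pair among $a,b,r$, fix $\kappa$ internally disjoint paths joining it. Call a path *good* if it meets each of $S,S'$ exactly once. Each system has at least $\kappa-2(d+1)$ good paths, and these cover all but $3(d+1)$ vertices of $S$. So all but $9(d+1)$ vertices of $S$ lie on a good path of every system.

Such a vertex belongs to $S'$. Otherwise its component in $G-S'$ would contain a member of each of the three pairs. □

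Call $C$ *accessible* if some sequence of sets leads from $C$ to $\Omega$, each being a side of a move whose target is the next. Call $W$ *thin* if every move has a side containing at most $2d+2$ vertices of $W$.

**Lemma 5.** *If $C$ is accessible and $v\in C$, then $W=(N(C)\cap\Omega)+v$ is thin.*

*Proof.* Consider a move with sides $X,D$ and bag $S$. We may assume that $W_1=(X\cup D)\cap N(C)$ is nonempty. In the sequence from $C$ to $\Omega$, take the first move whose target contains some $a\in W_1$. Its bag $S_0$ contains $W_1$. The set $S_0-a$ separates $a$ from $r$ and has at most $k$ vertices.

Say $a\in X$. Take $\kappa$ internally disjoint $a$–$r$ paths and mark one vertex of $S_0-a$ on each. At most $d$ vertices of $S_0-a$ are unmarked. A path meeting $D$ meets $S$ twice, so at most $d+1$ marked vertices lie in $D$. Thus $|D\cap W_1|\le2d+1$. □

**Definition 4.** For $w\in W$, a *$(w,p)$-plan* for $P$ consists of a set $Y_0$ with $Y_0\cap W=\{w\}$ and $f(Y_0)\le k$, and a route of rank at most $p$ from $Y_0$ to $P$.

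This gives a plan, since $Y_0$ arises from the leaf $Y_0-w$ by a single. Conversely, suppose $\Omega$ is cleared and $W$ is thin and nonempty. Split the moves of an exact plan. Descend into the side with more vertices of $W$ until neither side has any. This gives an exact $(w,2d+2)$-plan for $\Omega$, for some $w$.

## 4 Optimizing over routes

Give the vertices nonnegative weights $\omega$. The *cost* of a plan or route is $\omega(B)$. In this section constants may depend on $d$, $p$ and the accuracy, but exponents of $n$ do not.

A *guess* is one of two random choices: a uniform choice from a list of constant length, or a vertex drawn in proportion to its weight that is required to lie in some set carrying a constant fraction of the weight. A constant number of guesses are all correct with constant probability. A computation that exceeds its time bound or gives an invalid output after a wrong guess is discarded.

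**Lemma 6.** *Let $Q,D$ be disjoint nonempty subsets of $P$. In time $2^dn^{O(1)}$ we can find a move with $E=\emptyset$, sides $X'\supseteq Q$ and $D'\supseteq D$, and target contained in $P$, if one exists.*

*Proof.* In $G[N[P]]$, identify each of $Q$ and $D$ to a terminal, and add a third terminal adjacent to all of $N(P)$. The bag of such a move is a multiway cut. Conversely, given a multiway cut of size at most $k+1$, the components of the first two terminals are the sides of such a move. By (3), isolating the first terminal takes at least $\kappa$ vertices. Apply [7]. □

The next lemma turns an estimate of an unknown set into a set to which Lemma 2 applies.

**Lemma 7.** *Let $T\ne\emptyset$, and let $Z\in[T,T']$ be an unknown low set. Given $Z_1$ and $\eta>0$ with $\omega(Z\triangle Z_1)\le\eta$, we can find in polynomial time a set $R\in[T,T']$ that is tight on $[R\cap Z,R\cup Z]$ and satisfies $\omega(R\triangle Z)\le(2d+4)\eta$.*

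*Proof.* Let $R$ minimize the submodular function $f(R)+\omega(R\triangle Z_1)/(2\eta)$ on $[T,T']$. Comparison with $Z$ and (3) give $\omega(R\triangle Z_1)\le(2d+3)\eta$. If $H\in[R\cap Z,R\cup Z]$, then $H\triangle Z_1\subseteq(R\triangle Z_1)\cup(Z\triangle Z_1)$. So $f(H)\ge f(R)-\frac12$, and $f$ is integral. □

**Lemma 8.** *Suppose the total weight is $1$, and let $\delta>0$. Let $S$ be an unknown triple separator for given $a,b$, and let $D$ be the component of $b$ in $G-S$. With a constant number of guesses we can find $D_1$ with $\omega(D_1\triangle D)\le\delta$.*

*Proof.* Put $c=9(d+1)$ and $\eta=\delta/(2c+2)$. Find a triple separator $S_0$ by Lemma 6. Take a spanning tree of each component of $G-S_0$. Delete at most $1/\eta$ vertices, called *hubs*, from this forest so that each remaining *piece* has weight at most $\eta$.

Guess whether some hub lies in $S$. If so, guess one, add it to $S_0$, and recompute the forest and hubs. By Lemma 4 this happens at most $c$ times. Afterwards no hub lies in $S$, and $|S_0|\le k+1+c$.

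Guess which hubs, and which vertices of weight exceeding $\eta$, lie in $D$. Since $|D\cap S_0|\le c$, this determines $D\cap S_0$ up to weight $c\eta$. At most $c+1$ pieces meet $S+b$, and we allow errors on these. Every other piece lies inside $D$ or is disjoint from $N[D]$.

Such a piece, if joined to a hub, lies in $D$ exactly when that hub does. The remaining pieces are components of $G-S_0$. Since $D$ is connected, one of these lies in $D$ exactly when it has a neighbor in $D\cap S_0$. Guess which of the following cases holds.

- Those outside $D$ have total weight at most $\eta$. Then include all remaining pieces.
- Otherwise guess one of them, $C$. We have $N(C)\subseteq S_0\setminus D$, and $|N(C)|\ge\kappa$ because $N(C)$ separates $C$ from $b$. So $D\cap S_0$ lies in a known set of at most $d+1+c$ vertices, and we guess it.

The total error is at most $(2c+2)\eta$. □

**Theorem 9.** *For all $d,p$ and $\varepsilon>0$ there are randomized algorithms for the following tasks. Each runs in time polynomial in the input size, with a constant factor depending only on $d,p,\varepsilon$.*

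- $\mathsf{Route}_p$: *given $\emptyset\ne Q\subseteq P$, find a route of rank at most $p$ from $Q$ to $P$ whose expected cost exceeds the optimum by at most $\varepsilon\,\omega(P\setminus Q)$.*
- $\mathsf{Plan}_p$: *given $w\in P\cap W$, find a $(w,p)$-plan for $P$ whose expected cost exceeds the optimum by at most $\varepsilon\,\omega(P)$, or report that none exists.*

*Proof.* Normalize the relevant total weight to $1$ and set all other weights to zero. The case of total weight zero is trivial.

It suffices to describe a *trial* whose excess over the optimum is at most $\varepsilon/2$ with constant probability. We then repeat the trial and keep the best result, using a solution with one jump as the default. Put $\gamma=\varepsilon/10$. By Markov's inequality, a recursive call with accuracy $\gamma/2$ has excess at most $\gamma$ with probability at least $1/2$. We count this event as a guess.

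Choose $\delta>0$ so small that each $O(\delta)$ term below is less than $\gamma/2$. The hidden constants depend only on $d,p$. Write $A\simeq A'$ if $\omega(A\triangle A')=O(\delta)$.

**$\mathsf{Plan}_p$ from $\mathsf{Route}_p$.** Let $K=(P\setminus W)+w$. A $(w,p)$-plan exists exactly when the interval $[\{w\},K]$ has value at most $k$. Let $Y_0$ start an optimal one.

Begin with $T=\{w\}$, and let $A$ be the greatest tight set on $[T,K]$. While $\omega(Y_0\setminus A)>\delta$, guess a vertex of $Y_0\setminus A$, add it to $T$ and recompute $A$. Each addition increases $f(A)$, which is at most $f(Y_0)\le k$. So there are at most $d$ additions, and we guess their number.

The final $A$ is tight on $[A\cap Y_0,A]$. Jumping from $A$ to $A\cup Y_0$ and applying Lemma 2(b) gives a route to $P$ with excess at most $\delta$. Call $\mathsf{Route}_p$ on $[A,P]$.

**The recursion for $\mathsf{Route}_p$.** We may use $\mathsf{Plan}_{p-1}$ if $p>0$. If some $R\ne Q,P$ is tight on $[Q,P]$, solve $[Q,R]$ and $[R,P]$ separately. By Lemma 2 their optima sum to at most the original optimum, and the expected errors add. So assume that the interval is *reduced*, meaning that no such $R$ exists.

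Let $\phi=\min\{f(Q),f(P)\}$. If $\phi>k+1$, there are no moves and one jump is optimal. Otherwise define the *level* of the interval to be $2\phi$ if $f(Q)=f(P)$, and $2\phi+1$ if not.

A trial calls $\mathsf{Route}_p$ once, on a subinterval that omits an endpoint of value $\phi$. All reduced pieces of that subinterval have larger level, so the recursion depth is $O(d)$ for each $p$. The pieces have disjoint difference sets, and $\mathsf{Plan}_{p-1}$ is called only on subsets of $P\setminus Q$. Hence the total number of calls is at most a constant times $|P\setminus Q|$.

**One trial.** Fix an optimal route, skipping $B$, whose moves are flips and singles. Select a step from $X$ to $Y$ as follows.

- *Bottom case,* $f(Q)=\phi$: take the first step with $\omega(Y)>\delta$. Then $X\simeq Q$.
- *Top case,* otherwise: take the last step with $\omega(P\setminus X)>\delta$. Then $Y\simeq P$.

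Guess the kind of step and whether $\omega(Y\setminus X)\le\gamma$.

Suppose first that the step is a jump or has weight at most $\gamma$. In the bottom case guess $s\in Y\setminus Q$, skip it, and recurse on $[Q+s,P]$. Jumping directly to $Y$ shows that this loses at most $\delta+\gamma$. In the top case guess $s\in P\setminus X$, skip it, and recurse on $[Q,P-s]$.

Now suppose the step is a move of weight exceeding $\gamma$. Guess the set $H$ of vertices of $Y\setminus X$ of weight exceeding $\delta$. Obtain $D_1\simeq Y\setminus X$ as follows. For a single, take $D_1=H$. For a flip, take $a\in Q$, guess $b$ in the load, and use Lemma 8.

- In the bottom case, apply Lemma 7 to $Y$ on $[Q,P]$ with estimate $Q\cup D_1$. This gives $R\simeq Y$, so $R\ne Q$. Recurse on $[R,P]$, whose optimum is at most $\omega(B\setminus Y)+O(\delta)$ by Lemma 2(b). Put $[Q',P']=[Q,R]$, and intersect the selected move with $R$.
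- In the top case, apply Lemma 7 to $X$ with estimate $P\setminus D_1$. Use the interval $[Q,P]$ for a single and $[Q,P\setminus N[H]]$ for a flip. This gives $R\simeq X$, so $R\ne P$. Recurse on $[Q,R]$, whose optimum is at most $\omega(B\cap X)+O(\delta)$ by Lemma 2(a). Put $[Q',P']=[R,P]$, and apply Lemma 2(b) to the selected move. For a flip, at most $d+1$ vertices of the load lie in $N(R)$, and none of these is in $H$. So the load loses weight $O(\delta)$.

In both cases $P'\setminus Q'\simeq Y\setminus X$, and it remains to find a route from $Q'$ to $P'$.

For a single adding $v$, the projected move shows that $[Q'+v,P']$ has value at most $k$. Find a tight set $Y'$ on it. Jump to $Y'-v$, add $v$, and jump to $P'$. The cost is $O(\delta)$.

For a flip with load $D$, the projected move has sides $X_2\supseteq Q'$ and $D_2\subseteq D$, where $D_2\simeq P'\setminus Q'$. Guess $b\in D_2$. Apply Lemma 7 to $D_2$ on $[\{b\},P'\setminus N[Q']]$, obtaining $D^*\simeq D_2$. By Lemma 2(b), $D_2\cup D^*$ and $X_2\setminus N[D^*]\supseteq Q'$ are the sides of a move. So Lemma 6 finds sides $X'\supseteq Q'$ and $D'\supseteq D^*$ inside $P'$.

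Jump to $X'$, add the load $D'$, and jump to $P'$. The plan for $D'$ ends with a jump from $D^*$. These three jumps cost $O(\delta)$.

It remains to find a plan for $D^*$. Guess
$$W'=(H\cap W\cap D_2\cap D^*)\setminus B,$$
which has at most $p$ vertices. Skip all of $W''=(D^*\cap W)\setminus W'$. This keeps the rank at most $p$. Since $D$ has at most $p$ unskipped vertices of $W$, we have $\omega(W''\setminus(B\cap D))=O(\delta)$.

If $W'=\emptyset$, make $D^*$ a leaf. Otherwise Lemma 2(a), followed by a jump, gives a plan for $D^*$ skipping $(B\cap D_2)\cup(D^*\setminus D_2)$. After its moves are split, a lowest node meeting $W'$ is a single adding some $w\in W'$. The path from that node to the root is a $(w,p-1)$-plan with respect to $W'$. Guess $w$ and call $\mathsf{Plan}_{p-1}$ with $W'$ in place of $W$, giving $W''$ weight zero. Together with $W''$, the result costs at most $\omega(B\cap D)+\gamma+O(\delta)$.

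The total excess of the trial is at most $2\gamma+O(\delta)<\varepsilon/2$. □

## 5 Bounded obstructions

**Theorem 10.** *For all $d,p$ there is an integer $h(d,p)$ with the following property, for all $G,\kappa,r,W$ as above and all $w\in W$. Suppose that for every set $F$ of at most $h(d,p)$ vertices, some $(w,p)$-plan for $\Omega$ skips no vertex of $F$. Then $\Omega$ is cleared.*

We begin with a lemma about flows.

**Lemma 11.** *Let $Q\ne\emptyset$, $Q\subsetneq R$ and $Q\subsetneq\alpha\subseteq\beta$. Let $R,\Delta_1,\dots,\Delta_q$ be pairwise disjoint, where $q>3(d+1)$. Suppose that $f(R)=f(R\cup\Delta_i)=\lambda\le k+1$ for all $i$, and that $f\ge\lambda$ on $[\alpha,\beta]$. Then some $i$ satisfies*

$$f\big(R\cup(X\cap\Delta_i)\big)\le f(X)\quad\text{for all }X\in[\alpha,\beta].$$

*Proof.* Let $J$ be a set of $f(Q)-\kappa$ new elements, and put $\Gamma(x)=(N[x]\setminus N[Q])\cup J$ for $x\in\Omega\setminus Q$. For nonempty $Y\subseteq\Omega\setminus Q$,

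$$|\Gamma(Y)|=|Y|+f(Q\cup Y)-\kappa\ge|Y|.$$

Hall's theorem gives an injection $\pi$ with $\pi(x)\in\Gamma(x)$. Form a digraph with arcs from $\pi(x)$ to all of $\Gamma(x)$. For $X\supsetneq Q$, let $\hat X=\pi(X\setminus Q)$, and let $\partial X$ be the set of out-neighbors of $\hat X$ outside $\hat X$. Then $|\partial X|=f(X)-\kappa$.

Put $u=\lambda-\kappa\le d+1$. By Menger's theorem there are $u$ disjoint directed paths that avoid $\hat\alpha$ and lead from $\partial\alpha$ to the complement of $\hat\beta$. Indeed, any cut meeting all such paths contains $\partial X$ for some $X\in[\alpha,\beta]$. Each path meets $\partial X$ for every $X\in[\alpha,\beta]$.

Discard the at most $u$ indices $i$ for which $\pi(\Delta_i)$ meets $\partial R$. For the others, $\partial R\subseteq\partial(R\cup\Delta_i)$, and equality follows by counting. A path must therefore pass through $\partial R$ between visits to two different remaining sets $\pi(\Delta_i)$. So the paths meet at most $2u$ of these sets, and some remaining $\pi(\Delta_i)$ avoids them all.

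Given $X\in[\alpha,\beta]$, let $C$ consist of the out-neighbors of $\pi(X\cap\Delta_i)$ in $\pi(\Delta_i\setminus X)$. Then $|\partial X|\ge u+|C|$, whereas $\partial(R\cup(X\cap\Delta_i))\subseteq\partial R\cup C$. □

### 5.1 Named sets

Suppose Theorem 10 fails for fixed $d,p$, so that there is a counterexample for every value of $h$. In a nonprincipal ultrapower $\mathbb M$ of the structure of hereditarily finite sets, these give one counterexample with $h$ infinite. Let $\mathbb M'$ be an $|\mathbb M|^+$-saturated elementary extension of $\mathbb M$.

For the rest of this section we work with that counterexample. All vertex sets, routes and lattices are elements of $\mathbb M'$, where our earlier definitions and lemmas hold by transfer. The word "finite" keeps its ordinary, external meaning.

An object is *named* if it lies in $\mathbb M$. We use the following facts.

- A true existential statement about named objects has a named witness.
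- A finite set of named objects is named.
- A nonempty collection of indices that is definable in $\mathbb M'$ has a least element. This can fail when the definition uses the word "named".
- Since $d$ is finite, $f$ attains a minimum and a maximum on *every* nonempty collection of nonempty low sets.

Write $X\lesssim Y$ if every named vertex of $X$ lies in $Y$, and $X\approx Y$ if also $Y\lesssim X$. For named sets these relations are inclusion and equality.

A plan or route is *clean* if it skips no named vertex. By saturation, $\Omega$ has a clean $(w,p)$-plan. We will contradict the choice of the counterexample by proving that $\Omega$ is small.

**Lemma 12.** *Let $Z$ be low, and let $T\lesssim Z\lesssim T'$ with $T,T'$ named and $T\ne\emptyset$. Some named subinterval of $[T,T']$ has a lattice $\mathcal L$ with these properties:*

1. *Its value is at most $f(Z)$, and each member $R$ is tight on $[R\cap Z,R\cup Z]$.*
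2. *Each named $U\lesssim Z$ lies in a named member $R\lesssim Z$.*

*Proof.* For a finite named set $F$ meeting $T$, let $\mathcal L_F$ be the lattice of the named interval $\{R:R\cap F=Z\cap F\}$. Its value lies between $\kappa$ and $f(Z)$. Fix $F$ for which this value is largest. Then $\mathcal L_{F'}\subseteq\mathcal L_F$ for all finite named $F'\supseteq F$. The greatest member of $\mathcal L_{F'}$ contains every named $v\in Z$, because it contains the members of $\mathcal L_{F'+v}$.

So for named $U\lesssim Z$ there is a least member $R$ of $\mathcal L_F$ containing $T\cup U$. For each named $v\in\Omega\setminus Z$, it lies in the greatest member of $\mathcal L_{F+v}$, and so omits $v$. Thus $R\lesssim Z$ and $R\subseteq T'$. Take $\mathcal L=\mathcal L_F\cap[T,T']$. Tightness holds because every set in $[R\cap Z,R\cup Z]$ agrees with $Z$ on $F$. □

We call $\mathcal L$ a *lattice for $Z$* in $[T,T']$. A named set $A$ *shadows* $Z$ if $Z\lesssim A$ and $A$ is tight on $[A\cap Z,A]$. The greatest member of $\mathcal L$ shadows $Z$. Lemmas 2 and 12 have three consequences, none of which increases rank.

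- **(N1)** If $Z$ is low and $Z\approx U$ for a nonempty named $U$, then $f(U)\le f(Z)$.
- **(N2)** If $A$ shadows $Z$, a clean route from $Z$ to $P$ gives a clean route from $A$ to $P\cup A$. It begins with a jump to $A\cup Z$.
- **(N3)** If $R\lesssim Z$ is a named member of $\mathcal L$ and $Q\subseteq R$, a clean route from $Q$ to $Z$ gives a clean route from $Q$ to $R$. It ends with a jump from $R\cap Z$.

**Lemma 13.** *Let $Y$ be the target of a move. Suppose that $Y$ contains a named vertex of $W$ but neither side does, and that $Y\lesssim T'$ with $T'$ named. Then $Y$ is shadowed by a nonempty, low, cleared set $Q\subseteq T'$.*

*Proof.* The named vertices of $E$ form a nonempty finite set $E_0$. Let $Q$ be the greatest member of a lattice for $Y$ in $[E_0,(T'\setminus W)\cup E_0]$. Then $f(Q)+|E_0|\le k+1$, so $Q$ arises by a move from the leaves $Q\setminus E_0$ and $\emptyset$. □

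### 5.2 Advancing along a route

Let $\emptyset\ne Q\subseteq P$ be named, with $Q$ small. Consider a clean route $Q=X_0,\dots,X_m$ with $X_m\lesssim P$ and $X_m\not\lesssim Q$. Call $t$, and also $X_t$, *active* if $X_t\not\lesssim Q$.

An *advance* is a named, small, low set $A$ with $Q\subsetneq A\subseteq P$ that shadows some $X_t$. A set $D$ is *covered* if $D\lesssim A_0$ for some named small set $A_0$.

Since the route is clean, named vertices enter it only by moves. There may or may not be a first such move, and we treat the two cases in turn.

**Lemma 14.** *If there is a least active index, and the load of the move leading to it is covered, then there is an advance.*

*Proof.* Let the move have sides $X\approx Q$ and $D\lesssim A_0$, and target $Y$. If $D$ has no named vertex, put $A_1=\emptyset$. Otherwise take a named $b\in D$, and let $A_1$ be the greatest member of a lattice for $D$ in $[\{b\},(A_0\cap P)\setminus N[Q]]$. In either case $A_1$ is small and shadows $D$.

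Lemma 2(b) gives a move with sides $D\cup A_1$ and $X\setminus N[A_1]\supseteq Q$, and target $Y\cup A_1$. Let $E_0$ be the finite set of named vertices in its third part. The named set $U=Q\cup A_1\cup E_0$ satisfies $U\approx Y\cup A_1$. By (N1), $f(U)+|E_0|\le k+1$.

So $U$ is the target of a move with sides $Q,A_1$, and is small by Lemma 3. The greatest member of a lattice for $Y$ in $[Q,U]$ is an advance. □

Call a block $\Delta$ of a lattice *passable* if $R\cup\Delta$ is small for every small base $R$. It is an *obstacle* if it is not passable and ${\downarrow}\Delta$ is small. The lattice is *narrow* if its antichains of obstacles have a finite bound on their size.

**Lemma 15.** *Suppose there is no least active index. Let $Z$ be a low active member of the route, and let $\mathcal L$ be a lattice for $Z$ in a subinterval of $[Q,P]$. If $\mathcal L$ is narrow and all its named members $R\lesssim Z$ are small, then there is an advance.*

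*Proof.* Call a named set *early* if it contains a named vertex of $X_t\setminus Q$ for every active $t$. We first find a small early member $U$ of $\mathcal L$.

By Dilworth's theorem, the obstacles can be partitioned into finitely many named chains. Let $U_i={\downarrow}\Delta$, where $\Delta$ is the top block of the $i$th chain. These sets are small and together contain all obstacles.

Suppose none of them is early. Then some active $X=X_t\subseteq Z$ has no named vertex in $\bigcup_iU_i\setminus Q$. We may take $X$ to be the target of a move, and hence low. Let $\mathcal L'$ be a lattice for $X$ between $Q$ and the greatest member of $\mathcal L$. Its least member $\rho_0$ satisfies $\rho_0\lesssim X$, so it lies in a named member $R\lesssim Z$ of $\mathcal L$. This $R$ is small. Let $U$ be the greatest member of $\mathcal L$ obtainable from $R$ by adding passable blocks. Then $U$ is small.

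Let $z\in X$ be named, and choose a named $\rho\in\mathcal L'$ with $z\in\rho\lesssim X$. Since $\rho\cap R\in[\rho_0,\rho]$, inequality (1) gives $f(\rho\cup R)\le f(R)$. Thus $\rho\cup R\in\mathcal L$.

If some block in $\rho\setminus R$ were not passable, there would be a named such block $\Delta$. Since ${\downarrow}\Delta\subseteq\rho\cup R\lesssim Z$, it would be an obstacle. It would therefore supply a named vertex of $X$ in some $U_i\setminus Q$, which is impossible. So $\rho\cup R\subseteq U$ and $z\in U$. Hence $X\lesssim U$, and $U$ is early.

Now choose an early $A\in[Q,U]$ minimizing $f$. We claim that $A$ is tight on $[A\cap X_t,A]$ for every active $t$. Otherwise some $H$ in that interval has $f(H)<f(A)$. The greatest member of a lattice for $H$ in $[Q,A]$ is then early and has smaller value than $A$.

The tightness condition is definable, so there is a least index $t_0$ satisfying it. If $t_0$ were active, then $t_0-1$ would be active too, contradicting minimality. So $X_{t_0}\lesssim Q$, and $A$ shadows $X_{t_0}$. □

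**Lemma 16.** *Suppose both sides of a move contain named vertices, and let $Z$ be one side. There are named sets $T\ne\emptyset$ and $T'$ with $T\lesssim Z\lesssim T'$, such that every subinterval of $[T,T']$ of value at most $k+1$ has a narrow lattice.*

*Proof.* Take named vertices $b\in Z$ and $a$ in the other side. The bag $S$ is a triple separator for $a,b$, so there is also a named one, $S_0$. Fix a named system of $\kappa$ internally disjoint $b$–$r$ paths. By Lemma 4, at most $10(d+1)$ of them meet $S\cup S_0$ more than once. Delete the named paths among these. The remaining system is named.

Let $K$ consist of the first vertex of $S_0$ on each remaining path. Let $T$ consist of $b$ and the vertices preceding $K$ on these paths, and put $T'=\Omega\setminus K$. Each named vertex of $(T-b)\cup K$ lies on a named path, which meets $S\cup S_0$ only once, at a vertex of $S\cap S_0$. Hence $T\lesssim Z\lesssim T'$.

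Every low $R\in[T,T']$ satisfies $K\subseteq N(R)$ and $|N(R)\setminus K|\le11(d+1)$. Let $R$ be a common base of an antichain of obstacles. If one of them, $\Delta$, missed $N(R)$, then by Lemma 1 it would be nonadjacent to every base. As $\Delta$ is small, Lemma 3 would make it passable. So each obstacle in the antichain meets $N(R)\setminus K$, and there are at most $11(d+1)$ of them. □

### 5.3 Induction on the rank

We prove the following statements for all finite $j\ge0$.

- **($C_j$)** In a clean route of rank at most $j$ that starts at a nonempty named set, every load is covered.
- **($S_j$)** Let $Q\ne\emptyset$ and $P$ be named. If $Q$ is small and there is a clean route of rank at most $j$ from $Q$ to $P$, then $P$ is small.

A set with no named vertex of $W$ is covered, since $\Omega\setminus W$ is a leaf. In particular ($C_0$) holds.

**Lemma 17.** *($C_j$) and ($S_j$) imply ($C_{j+1}$).*

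*Proof.* Let $D$ be a load as in ($C_{j+1}$). Its named vertices in $W$ form a finite set, which we may assume is nonempty. Take $T,T'$ for $D$ from Lemma 16. In the plan for $D$, choose a lowest node $Y$ containing a named vertex of $W$. It is the target of a move, and the path from $Y$ to $D$ is a clean route of rank at most $j$.

Call a named, nonempty, small, low set $Q\subseteq T'$ *admissible* if there is a clean route of rank at most $j$ from $Q$ to $D\cup Q$. One exists by Lemma 13 and (N2). Let $\sigma(Q)$ be the minimum of $f$ over the small sets in $[Q,T']$. Choose an admissible $Q$ maximizing $\sigma(Q)$, and replace it by an inclusion-maximal small set attaining this minimum. The new set is admissible by Lemma 2(b). Now every small set in $[Q,T']$ other than $Q$ has larger value than $Q$.

Suppose $D\not\lesssim Q$. We find an advance, with $T'$ in the role of $P$. If the route has a least active index, use ($C_j$) and Lemma 14. Otherwise let $Z\approx D\cup Q$ be the target of its last move, and take a lattice for $Z$ in $[T\cup Q,T']$. It is narrow by Lemma 16. Its named members $R\lesssim Z$ are small by (N3) and ($S_j$). So Lemma 15 applies.

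By (N2) the advance $A$ is admissible, and $\sigma(A)>\sigma(Q)$. This is a contradiction, so $D\lesssim Q$. □

**Lemma 18.** *($C_j$) implies ($S_j$).*

*Proof.* Suppose ($S_j$) has a counterexample $(Q,P)$. Its route contains a move. Applying (N1) at the first and last moves shows that $Q$ and $P$ are low.

*Step 1: a minimal counterexample.* Let $\sigma$ and $\tau$ be the minima of $f$ over the small and the non-small sets of $[Q,P]$. Choose a counterexample maximizing $\sigma+\tau$. Replace $Q$ by an inclusion-maximal small set of value $\sigma$ in $[Q,P]$. Then replace $P$ by an inclusion-minimal set among the non-small sets of least value in the new interval. By Lemma 2 we still have a counterexample.

Now $Q$ alone attains $\sigma$ among the small sets, and $P$ alone attains $\tau$ among the others. A counterexample on a proper subinterval would have larger $\sigma+\tau$, so there is none.

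It follows from (N2) that no clean route of rank at most $j$ from $Q$ to $P$ has an advance. By Lemma 14, none has a least active index. Let $Z$ be a low active member of such a route, and let $\mathcal L$ be a lattice for $Z$ in a subinterval of $[Q,P]$ that omits $P$. By (N3) and minimality, the named members $R\lesssim Z$ of $\mathcal L$ are small. So Lemma 15 gives:

$$\text{no such lattice }\mathcal L\text{ is narrow.}\tag{4}$$

*Step 2: removing the loads.* Suppose a load contains a named vertex $a$. The other side $X$ of its move is active, since there is no least active index. Take $T,T'$ for $X$ from Lemma 16. A lattice for $X$ in $[T\cup Q,(T'\cap P)-a]$ contradicts (4).

So no load contains a named vertex. Split the moves and turn each flip into a jump. This gives a clean route that is *simple*, meaning that it consists of jumps and singles.

Call $t$, and also $X_t$, *unfinished* if $P\not\lesssim X_t$. A clean simple route from $Q$ to $P$ has no greatest unfinished index $t$. Otherwise the next step would add a named vertex $v$, with $X_t\approx P-v$ and $X_{t+1}\approx P$. Then $P-v$ is small by (N3) and minimality, and $f(P)\le k$ by (N1). Lemma 3 would make $P$ small.

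Call a member of the route *inner* if it is low, active and unfinished. Every nonempty finite named $F\subseteq P\setminus Q$ lies in $\beta\setminus\alpha$ for some inner members $\alpha\subseteq\beta$. Indeed, take $\alpha$ just before the first vertex of $F$ enters, and $\beta$ just after the last.

*Step 3: a narrow lattice.* Each inner member $Z$ has a lattice in $[Q+s,P-t]$, for named $s\in Z\setminus Q$ and $t\in P\setminus Z$. Choose a clean simple route from $Q$ to $P$, an inner member and such a lattice $\mathcal L$, so that the value $\lambda$ of $\mathcal L$ is least.

For inner members $\alpha\subseteq\beta$ of this route, we have $f\ge\lambda$ on $[\alpha,\beta]$. To see this, let $M$ be tight on $[\alpha,\beta]$. The two parts of Lemma 2 replace the portion from $\alpha$ to $\beta$ by a clean simple route through $M$. Then $M$ is inner and has a lattice of value at most $f(M)$, so $f(M)\ge\lambda$.

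By (4), $\mathcal L$ has an antichain of named obstacles $\Delta_1,\dots,\Delta_q$ with $q=3d+4$. Each has a named small base $R_i$ such that $R_i\cup\Delta_i$ is not small. By minimality, there is no clean simple route from $R_i$ to $R_i\cup\Delta_i$. By saturation, there is a finite named $F_i\subseteq\Delta_i$ such that every simple route from $R_i$ to $R_i\cup\Delta_i$ jumps over a vertex of $F_i$.

Choose inner $\alpha\subseteq\beta$ with $\bigcup_iF_i\subseteq\beta\setminus\alpha$. Apply Lemma 11 to a common base of the obstacles, and then apply Lemma 1. For some $i$,

$$f\big(R_i\cup(X\cap\Delta_i)\big)\le f(X)\quad\text{for all }X\in[\alpha,\beta].$$

Let $X$ run along the route from $\alpha$ to $\beta$. In the sequence $R_i\cup(X\cap\Delta_i)$, each vertex of $F_i$ enters alone and produces a set of value at most $k$. These steps are singles. Declare all other steps to be jumps, and add a jump at each end. The result is a simple route from $R_i$ to $R_i\cup\Delta_i$ that jumps over no vertex of $F_i$, a contradiction. □

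*Proof of Theorem 10.* Apply Lemma 13, with $T'=\Omega$, to the initial set $Y_0$ of the clean $(w,p)$-plan. By (N2) there is a clean route of rank at most $p$ from a nonempty named cleared set to $\Omega$. Lemmas 17 and 18 give ($S_p$). So $\Omega$ is small, and hence cleared. □

## 6 Computing an optimal decomposition

**Lemma 19.** *Let $W$ be thin and nonempty. There is a randomized algorithm that, with high probability, stops within time $g_1(d)n^{O(1)}$ and either finds an exact plan for $\Omega$ or correctly reports that none exists. Every plan it outputs is valid.*

*Proof.* Put $p=2d+2$.

*Decision.* For an integer $h\ge1$, define a test as follows. For each $w\in W$, start with unit weights and perform $t=\lceil6h\ln n\rceil$ rounds. In each round, call $\mathsf{Plan}_p$ repeatedly with $\varepsilon=1/(4h)$, seeking a $(w,p)$-plan for $\Omega$ of cost at most $\omega(\Omega)/(2h)$. If one is found, double the weights of the vertices it skips. Accept if all rounds succeed for some $w$.

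If $\Omega$ is cleared, it has an exact $(w,p)$-plan for some $w$. For that $w$, each call succeeds with probability at least $1/2$. So the test accepts with high probability.

Suppose $\Omega$ is not cleared and $h\ge h(d,p)$. For each $w$, Theorem 10 gives at most $h$ vertices, one of which is skipped by every $(w,p)$-plan. After $t$ successful rounds we would have

$$2^{t/h}\le\omega(\Omega)\le n\,e^{t/(2h)},$$

which is false. So the test rejects.

*Construction.* Suppose $\Omega$ is cleared. Consider each non-edge of $G-r$ in turn, and add it if $\Omega$ remains cleared. This preserves $\Omega$, $\kappa$-connectivity and thinness. Let $G^*$ be the resulting maximal graph.

An exact plan in $G^*$ gives a tree decomposition whose bags are $N[r]$, the bags of the moves, and the sets $N[L]$ for the leaves $L$. Completing these bags to cliques changes $N[Y]$ for no label $Y$, so it preserves the plan. By maximality the bags are already cliques, and $G^*$ is chordal.

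Let $Z$ be the set of simplicial vertices of $G^*$ in $\Omega\setminus W$. It contains all the leaves, so the cliques of $G^*-Z$ have at most $k+1$ vertices. Take a perfect elimination ordering that begins with $Z$ and ends with the clique $N[r]$, and make the components of $G^*[Z]$ leaves.

For each later $v\in\Omega$, let $Y$ be the component of $v$ among the vertices up to $v$. Then $N(Y)$ consists of the later neighbors of $v$, so $f(Y)\le k$. Thus $Y$ arises from the components of $Y-v$ by flips and a single. Finally $\Omega$ arises from its components by flips. This is an exact plan in $G^*$, and hence in $G$.

*The unknown constant.* Run the procedure for $h=1,2,\dots$. Stop if the test rejects the original graph, or if the construction gives a plan that passes verification. Repetition reduces the probability of a false rejection in any one test to $2^{-h}n^{-c}$, for any desired constant $c$. If no false rejection occurs, the answer is correct and we stop by $h=h(d,p)$. □

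```
Algorithm 1: Certifying treewidth at most k
  Data: A κ-connected graph G, an integer k = κ + d, a root r of degree ≤ k.
  Result: "accept" or "reject".
  pending ← {Ω};
  while pending contains a nonempty set C do
      remove C from pending and pick v ∈ C;
      W ← (N(C) ∩ Ω) + v;
      find an exact plan for Ω with respect to W (Lemma 19);
      if there is none then return "reject";
      add L ∩ C to pending for every leaf L of the plan;
  return "accept";
```

**Theorem 20.** *There are a function $g$ and a randomized algorithm with the following property. Given an $n$-vertex graph $G$, the algorithm computes, with probability at least $2/3$, a tree decomposition of minimum width within time*

$$g\big(\mathrm{tw}(G)-\kappa(G)\big)\cdot n^{O(1)}.$$

*Here $\kappa(G)$ is the vertex connectivity, and the exponent is an absolute constant.*

*Proof.* We first analyze Algorithm 1. A leaf $L$ avoids $N(C)$, so $L\cap C$ and $L\setminus C$ are the sides of a move with target $L$. Hence every pending set is accessible, and every $W$ is thin by Lemma 5. The sets that replace $C$ are disjoint subsets of $C-v$, so there are at most $n$ iterations.

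Suppose $\mathrm{tw}(G)\le k$. Choose $r$ simplicial in a chordal supergraph whose cliques have at most $k+1$ vertices, and delete the added edges at $r$. The elimination argument of Lemma 19, with $Z=\emptyset$, gives a plan whose leaves are all empty. This plan is exact for every $W$. So Algorithm 1 accepts for this root with high probability.

Suppose $\mathrm{tw}(G)>k$. Fix a bramble, and call a set *heavy* if it contains a member of the bramble. Since $|N[r]|\le k+1$, the set $\Omega$ is heavy. If the target of a move is heavy, then a member avoiding its bag meets a side and so lies in that side. Thus every exact plan for $\Omega$ has a heavy leaf $L$.

If $C$ is also heavy, a member inside $L$ meets $N[C]$ and avoids $N(C)$. It therefore lies in $L\cap C$. So some pending set is always heavy, and Algorithm 1 cannot accept.

Trying all roots therefore decides whether $\mathrm{tw}(G)\le k$. Compute $\kappa=\kappa(G)$ and try $d=0,1,\dots$ to find $k=\mathrm{tw}(G)$. Then add each non-edge in turn if the treewidth remains at most $k$. All these graphs are $\kappa$-connected, so the same $d$ applies. The final graph is chordal, and its clique tree is an optimal decomposition of $G$.

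There are polynomially many calls to Lemma 19, so the total probability of error can be made less than $1/3$. □

We leave open whether the algorithm can be made deterministic and how fast $g$ must grow. Randomness enters only through Theorem 9. An explicit bound on $h(d,p)$ would give an explicit bound on $g$.
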